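\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}

\title{Consensus of two populations with time-delayed coupling:\\ a proof by a single barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cicolani and Pignotti proved that two Hegselmann--Krause populations, coupled through their leaders with an arbitrary constant time delay, reach consensus if the influence functions are continuous, positive and bounded. We give a short, self-contained proof of their theorem, with an exponential rate. The distance between two opinions, taken at two possibly different times, is compared with an explicit barrier, and one differentiation shows that the barrier is never reached. The argument also covers the one-way coupling used in their ecological examples.
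\end{abstract}

\section{Introduction}

Multiagent systems describe how collective behavior arises from pairwise interactions in social, biological and engineered groups. In the opinion formation model of Hegselmann and Krause \cite{HK} and its variants, each agent moves towards the opinions it receives, and the basic question is whether the group eventually agrees.

Since information takes time to travel, delayed versions of these models have been widely studied. Alignment without a smallness condition on the delay is proved, e.g., in \cite{CoP,H1,H2,RC}; for linear time-varying networks see \cite{Mo,PC}. Here we consider the model of Cicolani and Pignotti \cite{CP}, in which two populations communicate only through their leaders, with a delay $\tau>0$.

Let $N,M\ge2$, and let $x_1,\dots,x_N$ and $y_1,\dots,y_M$, with values in $\RR^n$, be the opinions in the two populations. The leaders are $x_1,\dots,x_k$ and $y_1,\dots,y_h$, where $1\le k\le N$ and $1\le h\le M$ (in \cite{CP}, $k<N$ and $h<M$). For $t>0$,
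\begin{equation}\label{model}
\begin{aligned}
\dot x_i(t)&=\sum_{j\ne i}a_{ij}(t)(x_j(t)-x_i(t))+\sum_{j=1}^h\epsilon_{ij}(t)(y_j(t-\tau)-x_i(t)), && i\le k,\\
\dot x_i(t)&=\sum_{j\ne i}a_{ij}(t)(x_j(t)-x_i(t)), && i>k,\\
\dot y_i(t)&=\sum_{j\ne i}b_{ij}(t)(y_j(t)-y_i(t))+\sum_{j=1}^k\eta_{ij}(t)(x_j(t-\tau)-y_i(t)), && i\le h,\\
\dot y_i(t)&=\sum_{j\ne i}b_{ij}(t)(y_j(t)-y_i(t)), && i>h.
\end{aligned}
\end{equation}
The weights are
\begin{equation}\label{weights}
\begin{aligned}
a_{ij}(t)&=\frac{\psi(x_i(t),x_j(t))}{N-1+h\,\mathbf 1_{\{i\le k\}}}, &\qquad
\epsilon_{ij}(t)&=\frac{\phi(x_i(t),y_j(t-\tau))}{N-1+h},\\
b_{ij}(t)&=\frac{\psi^*(y_i(t),y_j(t))}{M-1+k\,\mathbf 1_{\{i\le h\}}}, &
\eta_{ij}(t)&=\frac{\phi^*(y_i(t),x_j(t-\tau))}{M-1+k},
\end{aligned}
\end{equation}
where the influence functions $\psi,\psi^*,\phi,\phi^*:\RR^n\times\RR^n\to\RR$ are continuous, positive and bounded. We write $\Lambda$ for the largest of their suprema. The initial data are continuous functions on $[-\tau,0]$ for the leaders, and values at $t=0$ for the other agents. A \emph{global classical solution} is a continuous extension of these data which is differentiable and satisfies \eqref{model} for all $t>0$.

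\begin{Definition}\label{def}
The \emph{global diameter} $d(t)$ is the diameter of the set of all $N+M$ opinions at time $t$. A solution \emph{converges to consensus} if $d(t)\to0$ as $t\to\infty$.
\end{Definition}

The main result of \cite{CP}, Theorem 3.2 there, is that every global classical solution converges to consensus. Its proof, in the spirit of \cite{H2}, has four stages:
\begin{enumerate}
\item[(i)] the range of each scalar projection of the opinions is shown to be invariant;
\item[(ii)] the opinions are bounded, and so the weights are bounded below;
\item[(iii)] a chain of Gr\"onwall estimates carries a gain from agent to agent, until the range has shrunk on a whole interval of length $\tau$;
\item[(iv)] this contraction is iterated over successive time intervals.
\end{enumerate}
The closest later works are by Cicolani, Continelli and Pignotti, who treat strongly connected digraphs \cite{CCP1}, with an exponential rate, and rooted digraphs \cite{CCP2}. They also allow communication failures, which we do not consider. Their arguments adapt to \eqref{model} and go through the same four stages. For all-to-all interaction, Haskovec and Rodriguez Cartabia \cite[Lemmas 6 and 7]{HRC} carry out the invariance and contraction steps with convex hulls. The short proof in \cite{H1}, by a Halanay inequality for the diameter, uses all-to-all interaction, weights with sum one and a common delay, none of which is assumed in \eqref{model}.

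We replace the four stages by one inequality. For the opinions $z_p,z_q$ of any two agents and any two times $t,s$, we prove that
\[
|z_p(t)-z_q(s)|<De^{-\gamma\min\{t,s\}}\Big(2-\delta^{\ell(p,q)}e^{-2\Lambda|t-s|}\Big).
\]
Here $\ell$ is the distance in the interaction graph, and $D,\delta,\gamma$ are positive constants depending on the system and the initial data. Setting $s=t$ gives consensus. The proof is a single first-contact argument, of the kind that \cite{CP,CCP1} need for stage (i) alone. It uses the equation of one agent at one instant. There is no preliminary bound on the solution, no integration, no induction along paths and no iteration in time. In view of \cite{CCP1,Mo}, the contribution is the proof and not the exponential rate.

The method has well-known relatives. First contact with a decaying exponential is the classical way to prove Halanay's inequality \cite{Ha}. Comparing the difference of two values of a solution with a concave function of the distance between the two points is the modulus of continuity method for parabolic equations, which goes back to Kruzhkov; see \cite{AC,KNV}, and \cite{Eb} for a probabilistic counterpart. Diameters involving two different times are used in \cite{CCP1,CoP,RC}. We are not aware of an earlier use, in consensus problems, of a barrier depending on both the graph distance and the time difference.

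Section \ref{prel} fixes the notation and the constants, and Section \ref{cons} contains the theorem and its proof. Section \ref{eco} treats one-way coupling and the ecological examples of \cite{CP}.

\section{Preliminaries}\label{prel}

List all the opinions as $(z_1,\dots,z_{N+M})=(x_1,\dots,x_N,y_1,\dots,y_M)$, and extend those of the non-leaders to $[-\tau,0]$ as constants. Call two distinct agents \emph{neighbors}, written $r\sim p$, if they are in the same population or are both leaders. Let $\ell(p,q)$ be the distance in this graph. Each population has a leader, so $\ell(p,q)\le3$. System \eqref{model} becomes
\begin{equation}\label{sys}
\dot z_p(t)=\sum_{r\sim p}w_{pr}(t)\big(z_r(t-\tau_{pr})-z_p(t)\big),\qquad t>0,
\end{equation}
with $\tau_{pr}\in\{0,\tau\}$. By \eqref{weights}, $w_{pr}(t)$ is the value of an influence function at $(z_p(t),z_r(t-\tau_{pr}))$, divided by the number of neighbors of $p$. Hence
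\begin{equation}\label{upper}
\sum_{r\sim p}w_{pr}(t)\le\Lambda.
\end{equation}

Fix any number $D$ such that
\begin{equation}\label{D}
|z_p(t)-z_q(s)|<D\qquad\text{for all }p,q\text{ and all }t,s\in[-\tau,0].
\end{equation}
Let $K$ be the closed ball with center $z_1(0)$ and radius $2D$. Let $\Gamma>0$ be the minimum of the four influence functions on $K\times K$, and put $c:=\Gamma/(N+M)$. Then
\begin{equation}\label{lower}
w_{pr}(t)\ge c\quad\text{for }r\sim p,\qquad\text{provided all opinions lie in $K$ up to time $t$.}
\end{equation}
Finally, set
\begin{equation}\label{delta}
\delta:=\frac{c\,e^{-2\Lambda\tau}}{5\Lambda}\in(0,1),
\end{equation}
and take $\gamma>0$ so small that
\begin{equation}\label{gamma}
2e^{\gamma\tau}\le2+\delta^3e^{-2\Lambda\tau}\qquad\text{and}\qquad 2\gamma\le\Lambda\delta^3.
\end{equation}

\section{Asymptotic consensus}\label{cons}

\begin{Theorem}\label{main}
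Let $\tau>0$ and let $\psi,\psi^*,\phi,\phi^*$ be continuous, positive and bounded. Consider a global classical solution of \eqref{model} with continuous initial data, and let $D,\delta,\gamma$ be as in Section \ref{prel}. Then, for all agents $p,q$ and all $t,s\ge-\tau$,
\begin{equation}\label{barrier}
|z_p(t)-z_q(s)|<B_{pq}(t,s):=De^{-\gamma\min\{t,s\}}\Big(2-\delta^{\ell(p,q)}e^{-2\Lambda|t-s|}\Big).
\end{equation}
In particular, $d(t)\le2De^{-\gamma t}$ for $t\ge0$, and the solution converges to consensus.
\end{Theorem}

\begin{proof}
For $t,s\le0$ we have $B_{pq}(t,s)\ge D$, so \eqref{barrier} holds by \eqref{D}. Suppose that it fails somewhere. Both sides are continuous, and symmetric under $(p,t)\leftrightarrow(q,s)$. So there is a first time $t>0$ such that
\[
|z_p(t)-z_q(s)|=B_{pq}(t,s)\qquad\text{for some }p,q\text{ and some }s\in[-\tau,t],
\]
and \eqref{barrier} holds with $\le$ for all agents and all pairs of times in $[-\tau,t]$. Fix these $p,q,t,s$. Since $B_{r1}(\sigma,0)\le2D$ for all $r$ and $\sigma\ge0$, all opinions lie in $K$ up to time $t$, and \eqref{lower} applies.

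Put
\[
E:=De^{-\gamma s},\qquad
\kappa:=\delta^{\ell(p,q)}e^{-2\Lambda(t-s)},\qquad
\kappa_r:=\delta^{\ell(r,q)}e^{-2\Lambda|t-\tau_{pr}-s|}\quad(r\sim p).
\]
Then
\begin{equation}\label{values}
B_{pq}(t,s)=E(2-\kappa),\qquad B_{rq}(t-\tau_{pr},s)\le E(2+\kappa-\kappa_r).
\end{equation}
Indeed, if $t-\tau_{pr}\ge s$, then $B_{rq}(t-\tau_{pr},s)$ equals $E(2-\kappa_r)$. Otherwise it is at most $E(2e^{\gamma\tau}-\kappa_r)$, and $t-s<\tau$, so that $2e^{\gamma\tau}\le2+\kappa$ by \eqref{gamma}.

Let $v$ be the unit vector in the direction of $z_p(t)-z_q(s)\neq0$, and let $B'$ be the left derivative of $B_{pq}(\cdot,s)$ at $t$. The function $\langle z_p(\cdot)-z_q(s),v\rangle$ lies below $B_{pq}(\cdot,s)$ on $[-\tau,t]$ and touches it at $t$. Therefore, by \eqref{sys}, \eqref{values}, \eqref{upper} and \eqref{lower},
\begin{equation}\label{key}
\begin{aligned}
B'\le\langle\dot z_p(t),v\rangle
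&=\sum_{r\sim p}w_{pr}(t)\Big(\langle z_r(t-\tau_{pr})-z_q(s),v\rangle-|z_p(t)-z_q(s)|\Big)\\
&\le\sum_{r\sim p}w_{pr}(t)\Big(B_{rq}(t-\tau_{pr},s)-B_{pq}(t,s)\Big)
\le E\Big(2\Lambda\kappa-c\sum_{r\sim p}\kappa_r\Big).
\end{aligned}
\end{equation}

If $s<t$, then $B'=2\Lambda\kappa E$. This contradicts \eqref{key}, because the $\kappa_r$ are positive.

If $s=t$, then $\kappa\ge\delta^3$, and \eqref{gamma} gives
\[
B'=-E\big(2\Lambda\kappa+\gamma(2-\kappa)\big)>-3\Lambda\kappa E.
\]
Moreover $p\ne q$, since $z_p(t)\ne z_q(t)$. So $p$ has a neighbor $r$ with $\ell(r,q)=\ell(p,q)-1$, and $c\kappa_r\ge c\,\delta^{-1}e^{-2\Lambda\tau}\kappa=5\Lambda\kappa$ by \eqref{delta}. Now \eqref{key} gives $B'\le-3\Lambda\kappa E$, again a contradiction.
\end{proof}

\begin{Remark}
The two cases explain the shape of the barrier. The factor $e^{-2\Lambda|t-s|}$ makes it rise faster than an agent touching it can move away from a past opinion. This excludes contact at different times. The factor $\delta^{\ell(p,q)}$ makes it lower for a neighbor of $p$ on the way to $q$, so that this neighbor pulls $p$ back. This excludes contact at equal times.
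\end{Remark}

\begin{Remark}\label{limit}
By \eqref{barrier} and Cauchy's criterion, all opinions have a common limit $z_\infty$. Letting $s\to\infty$ gives $|z_p(t)-z_\infty|\le2De^{-\gamma t}$.
\end{Remark}

\begin{Remark}
The only property of the delays used above is that $0\le\tau_{pr}\le\tau$ at the contact time. The proof is therefore unchanged for classical solutions when every interaction, also inside a population, has its own time-dependent delay in $[0,\tau]$ and every agent has a continuous initial history.
\end{Remark}

\section{One-way coupling and application to ecology}\label{eco}

In \cite[Section 4]{CP}, the spread of ecological awareness is simulated by letting one population influence the other without being influenced in return. This means $\phi^*\equiv0$, which the theorem of \cite{CP} does not allow. The interaction digraph is then only rooted, as in \cite{CCP2,Mo}. The same barrier still works.

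\begin{Proposition}\label{oneway}
Let $\psi,\psi^*,\phi$ be continuous, positive and bounded, and let $\phi^*$ be continuous, nonnegative and bounded. Define $\Gamma$ using $\psi,\psi^*,\phi$ only. Then the conclusions of Theorem \ref{main} hold.
\end{Proposition}

\begin{proof}
We follow the proof of Theorem \ref{main}. All weights are nonnegative, and \eqref{lower} holds except when $p$ is in the second population and $r$ is in the first. Thus \eqref{key} holds with these exceptional $r$ omitted from $\sum_{r\sim p}\kappa_r$.

If $s<t$, the remaining sum is still positive, since $p$ has a neighbor in its own population. If $s=t$, we may exchange $p$ and $q$ at the outset, so that either $p$ is in the first population or both are in the second. In the former case no neighbor is omitted. In the latter, the neighbor used in the proof is $r=q$, which is not omitted. Both contradictions follow as before.
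\end{proof}

The two scenarios in \cite[Figure 3]{CP} have $n=1$, $N=M=20$, $\tau=5$, $\phi^*\equiv0$ and $\psi(x,y)=\psi^*(x,y)=e^{-(|x-y|-1)^2}$. In the first, $k=h=20$ and $\phi\equiv0.3$. In the second, $k=4$, $h=20$ and $\phi\equiv30$. Proposition \ref{oneway} applies to both, so the consensus observed there holds for all continuous initial data, at an exponential rate. Our constants are not optimized, and they do not decide which of the two scenarios converges faster.

\end{document}
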